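# Unlimited Sensing from a Single Burst:

Claude

*Autonomous unpublished manuscript*

## Bandwidth, Integer Polynomials and Heights

**Abstract**

In multi-channel unlimited sensing, a real signal with $K$ known bands of half-width $\Omega$ is folded and then sampled in bursts of $L$ samples spaced $T_d$ apart. We ask how much dynamic range one burst can resolve by itself, with no fold-free start. We assume separated bands that avoid the multiples of $\pi/T_d$. Up to explicit factors polynomial in $L$, the answer is the reciprocal of the last successive minimum of the integer polynomials of degree below $\lfloor L/2\rfloor$, measured on the aliased spectrum. Integer filters attain it.

Two laws follow. First, for every set of carriers and almost every fixed delay, the dynamic range for exact samples is $(\Omega T_d)^{-\kappa+o(1)}$ as $\Omega\to0$, with an explicit exponent $\kappa$. This exponent is positive exactly when $L\ge K+2$. If the burst period is of order $1/\Omega$, reading a bounded number of neighbouring bursts does not improve it. Under bounded noise, the same analysis gives the required bit depth within an additive constant for most delays. Second, for fixed bandwidth and every admissible delay, the dynamic range for exact samples is $e^{\chi L/2+o(L)}$, where $\chi$ is the infimum of the heights of algebraic numbers relative to the aliased spectrum.

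**Keywords** Diophantine approximation, integer Chebyshev problem, modulo sampling, multiband, sub-Nyquist sampling.

# Contents

1. Introduction
2. Exact Burst Unfolding via Integer Polynomials
3. Dynamic Range of Narrowband Bursts
4. Dynamic Range of Long Bursts
5. Examples
6. Conclusions

## 1 Introduction

A signal that occupies a few narrow bands can be sampled far below its Nyquist rate. Landau's theorem [1] places the limit at the occupied bandwidth, and multi-coset samplers approach that limit [2]. The Unlimited Sensing Framework [3] addresses the amplitude axis instead. It avoids saturation by replacing each value $x$ with the number $\mathscr M_\lambda(x)\in[-\lambda,\lambda)$ congruent to $x$ modulo $2\lambda$.

**Folded Bursts.** Guo, Shtendel and Bhandari [4] combine the two ideas. Their receiver folds a $K$-band signal and samples it at the times $nT+lT_d$, where $0\le l<L$. We call the $L$ samples with a common $n$ a *burst*. By taking differences of order $h$ inside each burst, they recover amplitudes up to

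$$\beta^{-h}\lambda,\qquad \beta=(\omega_{\max}+\Omega)T_d<1, \tag{1}$$

from $L\ge h+K$ channels. Here $\omega_{\max}$ is the highest carrier and $\Omega$ is the half-width of a band. A refinement in [4] lowers the channel count to $\max(h,K)+1$.

**Motivation, Challenges and Related Work.** The sampling rate of this receiver is set by the bandwidth, but the guarantee (1) is set by the highest carrier. For fixed $L$ and $T_d$, it stays bounded as $\Omega\to0$. Yet over one burst a narrowband signal is almost a sum of $K$ known exponentials, a fact that [4, Lemma 1] uses for denoising. This raises three questions.

- **Q1** How large a signal can be unfolded from one burst alone?
- **Q2** How does this limit depend on the bandwidth, the number of channels and the bit depth?
- **Q3** What replaces the base $1/\beta$ in (1) as the burst grows?

Table 1 groups earlier work by the information given to the decoder.

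**Table 1.** Unfolding results, by available information.

| Information | Representative work |
|---|---|
| **A long record, or a known start** | Prediction unfolds oversampled signals once it is initialized [5, 6]. Carrier-adapted filters give bandwidth-dependent guarantees for multiband signals whose first samples are fold-free [7]. Stability on an infinite record is studied through shortest vectors and integer Chebyshev polynomials in [8]. |
| **One finite-dimensional vector** | Integer forcing decodes integer combinations of correlated Gaussian inputs [9]. With a freely designed precoder, $d+1$ modulo samplers are necessary and sufficient to extend the range of a $d$-dimensional vector [10]. |
| **One burst of a signal of positive bandwidth** | This paper. The signal space is infinite-dimensional, and the mixing is imposed by the delay line. |

Our decoder uses the integer-forcing principle of [9]. Our measure estimate uses the Kleinbock–Margulis theorem [11], which has been applied to values and derivatives of integer polynomials in [12–14]. Here all evaluation points move with the single parameter $T_d$, and we verify the required non-degeneracy for every choice of carriers. The arithmetic statement behind Q3 is a case of Zhang's arithmetic Nakai–Moishezon theorem [15]. We prove that case directly, but only its connection to sampling is new.

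**Contributions.** The results assume known carriers, ideal folding and the conditions (H) of Section 2.

1. **Characterization.** Theorem 1 reduces Q1, up to explicit factors, to one lattice of integer polynomials. The lattice depends on $L$ only through $\lfloor L/2\rfloor$.
2. **Narrowband law.** Theorem 2 evaluates the lattice problem for every carrier set and most delays, with bounded noise. For exact samples and almost every delay, $K+2$ channels give dynamic range $(\Omega T_d)^{-2/(K+2)+o(1)}$ as $\Omega\to0$. With $K+1$ channels it stays bounded.
3. **Long-burst law.** Theorem 3 gives the exact exponential growth rate in $L$ for exact samples and every admissible delay.

**Notation.** We write $\mathcal P_m$ for the real polynomials of degree less than $m$, and $\|Q\|_X=\max_X|Q|$. Also $x_+=\max(x,0)$. The symbols $\lesssim$ and $\asymp$ hide positive constants whose dependence is stated where they occur.

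## 2 Exact Burst Unfolding via Integer Polynomials

**Signal and Sampling Model.** Fix carriers $0<\omega_0<\dots<\omega_{K_0-1}$, let $K=2K_0$ and $\Omega>0$, and put

$$S=\bigcup_k[\omega_k-\Omega,\omega_k+\Omega].$$

Let $\mathcal G(A)$ be the set of real $g\in L^2(\mathbb R)$ with spectrum in $S\cup(-S)$ and $\|g\|_\infty\le A$. Throughout, we assume:

**(H)** The $K$ frequencies $\pm\omega_k$ are at least $4\Omega$ apart, and $s:=\min_{\omega\in S}|\sin\omega T_d|>0$.

We do not require $\beta<1$. A burst consists of

$$y_l=\mathscr M_\lambda(x_l),\qquad x_l=g(lT_d)+w_l,\qquad |w_l|\le\eta, \tag{2}$$

for $L\ge2$ consecutive integers $l$. The class $\mathcal G(A)$ is translation invariant, so the position of the burst is immaterial. Uniform $B$-bit quantization of the folded signal is covered by $\eta=2^{-B}\lambda$.

The burst is *unfoldable* if a single map returns $x$ from $y$ for all $g\in\mathcal G(A)$ and all admissible $w$. A *ghost* is a signal $g\in\mathcal G(A)$ with $|g(lT_d)-2\lambda e_l|\le\eta$ on the burst, for some nonzero integer vector $e$. A ghost can produce the same data as the zero signal, so it rules out every decoder.

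**The Lattice.** Define the aliased spectrum and a norm on polynomials by

$$E=\{2\cos\omega T_d:\omega\in S\},\qquad \|Q\|_{A,\eta}=A\|Q\|_E+\eta\|Q\|_{[-2,2]}. \tag{3}$$

Let $\mu_m$ be the least $\mu$ such that $\mathcal P_m$ contains $m$ linearly independent integer polynomials with $\|Q\|_{A,\eta}\le\mu$.

**Theorem 1.** *Assume (H), and let $m=\lfloor L/2\rfloor$.*

*(a) If $\mu_m<\dfrac{\sqrt s}{3Km}\,\lambda$, then the burst is unfoldable, by Algorithm 1 below.*

*(b) If $\mu_m>\dfrac{2m^{5/2}}{s}\,\lambda$, then a ghost exists.*

*Proof.* We first bound the output of integer filters, then invert them, and finally construct a ghost by duality.

**Filter Outputs.** Let $\mathsf Ug(t)=g(t+T_d)+g(t-T_d)$, and define $\mathsf U$ on sequences in the same way. For $Q\in\mathcal P_m$, the filter $Q(\mathsf U)$ has at most $2m-1$ taps and frequency response $\psi(\omega)=Q(2\cos\omega T_d)$. Put $M=\|Q\|_E$.

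The map $\omega\mapsto2\cos\omega T_d$ sends each band onto an interval of length at least $4s\Omega T_d$. Markov's inequality on that interval gives $|\psi'|\le m^2M/(s\Omega)$ on the band.

Extend $\psi$ from this band to a continuous function $\Psi$ that falls linearly to zero at distance $3\Omega$ from the carrier and vanishes beyond. By (H), $\Psi$ vanishes on the other bands. It obeys the same bounds as $\psi$, and its support has length $6\Omega$. Carlson's inequality bounds the $L^1$ norm of its inverse Fourier transform by

$$(\|\Psi\|_2\|\Psi'\|_2)^{1/2}\le mM\sqrt{6/s}.$$

Summing over the $K$ bands gives $\|Q(\mathsf U)g\|_\infty\le KmMA\sqrt{6/s}$. By Parseval's identity, the taps have $\ell^1$ norm at most $\sqrt{2m}\,\|Q\|_{[-2,2]}$. Therefore

$$|(Q(\mathsf U)x)_l|\le 3Km\,s^{-1/2}\|Q\|_{A,\eta}. \tag{4}$$

**Inversion.** Suppose $L=2m$, and index the burst by $-m<l\le m$. Each filter $Q(\mathsf U)$ then fits inside the burst at the two positions $l=0,1$.

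Let $Q_1,\dots,Q_m$ attain $\mu_m$. Their taps are integers, so $Q_i(\mathsf U)y\equiv Q_i(\mathsf U)x\pmod{2\lambda}$. Under the hypothesis of (a), inequality (4) yields

$$(Q_i(\mathsf U)x)_l=\mathscr M_\lambda\big((Q_i(\mathsf U)y)_l\big),\qquad l=0,1. \tag{5}$$

By linearity we now know $(Q(\mathsf U)x)_l$ for all $Q\in\mathcal P_m$. Since $z^r+z^{-r}$ is a polynomial of degree $r$ in $z+z^{-1}$, we know

$$x_0,\qquad x_1,\qquad x_r+x_{-r},\qquad x_{1+r}+x_{1-r}\qquad(1\le r<m).$$

These determine $x_{-1},x_2,x_{-2},\dots,x_m$ in turn. If $L=2m+1$, apply this argument to the first and the last $2m$ samples. This proves (a).

**Construction of a Ghost.** Banaszczyk's transference theorem [16] states that the last minimum of a Euclidean lattice of rank $m$, times the first minimum of its dual, is at most $m$. By John's theorem, the bound $m^{3/2}$ holds for an arbitrary norm. Hence there is a nonzero functional $\Lambda$ on $\mathcal P_m$, integer on integer polynomials, with

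$$|\Lambda(Q)|\le\theta\|Q\|_{A,\eta},\qquad \theta=m^{3/2}/\mu_m. \tag{6}$$

The hypothesis of (b) says that $2\lambda m\theta<s$. By the Hahn–Banach theorem, $\Lambda=\Lambda'+\Lambda''$ with

$$|\Lambda'(Q)|\le\theta A\|Q\|_E,\qquad |\Lambda''(Q)|\le\theta\eta\|Q\|_{[-2,2]}.$$

Consider the functionals $Q\mapsto\int_SQ(2\cos\omega T_d)\phi(\omega)\,d\omega$, with $\phi$ real and bounded and $\|\phi\|_1\le1$. They form a convex set with support function $\|Q\|_E$. In finite dimension, such a set contains the open dual unit ball. Since $\theta<s/(2\lambda)$, we can therefore represent $\Lambda'$ by a bounded $\phi$ with $\|\phi\|_1\le sA/(2\lambda)$. Set

$$g(t)=2\lambda\int_S\frac{\sin\omega t}{\sin\omega T_d}\,\phi(\omega)\,d\omega .$$

Then $g\in\mathcal G(A)$.

Define integer polynomials $Z_l$ by $Z_l(2\cos\vartheta)=\sin l\vartheta/\sin\vartheta$. For $|l|\le m$, they lie in $\mathcal P_m$ and satisfy $\|Z_l\|_{[-2,2]}\le m$. With $e_l=\Lambda(Z_l)\in\mathbb Z$, we obtain

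$$|g(lT_d)-2\lambda e_l|=2\lambda|\Lambda''(Z_l)|\le2\lambda m\theta\eta\le\eta\qquad(|l|\le m).$$

The polynomials $Z_1,\dots,Z_m$ form a basis of $\mathcal P_m$, so one of $e_1,\dots,e_m$ is nonzero. Thus $g$ is a ghost for both $L=2m$ and $L=2m+1$. ∎

**Algorithm 1** (single-burst unfolding).

1. Once, offline: find $m$ independent integer polynomials attaining $\mu_m$.
2. For each burst: compute the $2m$ numbers in (5).
3. Solve the resulting fixed linear system for $x$.

For odd $L$, steps 2 and 3 are run twice. They cost $O(L^2)$ arithmetic operations per burst.

**The Role of Parity.** The ghost is odd about the centre of the burst. Odd sequences of length $2m+1$ have only $m$ free entries. This is why the last channel of an odd burst contributes at most the factors in Theorem 1.

**Exact Samples.** Let $A_L^*$ be the supremum of the amplitudes $A$ for which the burst is unfoldable when $\eta=0$. Let $\nu_m$ be the value of $\mu_m$ at $(A,\eta)=(1,0)$. Theorem 1 gives

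$$\frac{\sqrt s}{3Km}\cdot\frac1{\nu_m}\ \le\ \frac{A_L^*}{\lambda}\ \le\ \frac{2m^{5/2}}{s}\cdot\frac1{\nu_m}. \tag{7}$$

## 3 Dynamic Range of Narrowband Bursts

We now fix the carriers and $L$, and let the bandwidth be small. Call $T_d>0$ *non-aliasing* if the numbers $u_k=2\cos\omega_kT_d$ are distinct and different from $\pm2$. This excludes only a discrete set of delays. Put

$$\epsilon=\Omega T_d,\qquad d_j=\max\{\eta,\ A\epsilon^{\lfloor j/K_0\rfloor}\},\qquad V=(d_0d_1\cdots d_{m-1})^{1/m}. \tag{8}$$

**Theorem 2.** *Fix any carriers, any $L\ge2$, and a compact interval $I$ of non-aliasing delays. There are constants $C,\tau,\Omega_0>0$, depending only on these data, such that the following hold for all $0<\Omega\le\Omega_0$, $A>0$ and $\eta\ge0$.*

*(a) For every $T_d\in I$, a ghost exists if $V\ge C\lambda$.*

*(b) For each $0<\delta<1$, there is a set of delays of measure at most $C\delta^\tau$ outside which $\mu_m\le V/\delta$ on $I$. Outside this set, the burst is unfoldable whenever $V\le\delta\lambda/C$.*

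The proof uses the following result. A function $f$ is *$(C_0,\tau_0)$-good* on an interval if, for every subinterval $J'$ and every $\xi>0$,

$$\big|\{t\in J':|f(t)|<\xi\sup\nolimits_{J'}|f|\}\big|\le C_0\xi^{\tau_0}|J'|.$$

Write $\sigma_1\le\dots\le\sigma_m$ for the successive minima of a lattice in the maximum norm.

**Quantitative Non-Divergence** [11, Theorem 5.2]. Let $J$ be an interval and $\tilde J$ its concentric dilation by $3^m$. Let $\Phi:\tilde J\to GL_m(\mathbb R)$ be continuous, and let $0<\rho\le1/m$. Suppose that, for all independent $v_1,\dots,v_r\in\mathbb Z^m$, the function $\|\Phi(t)v_1\wedge\dots\wedge\Phi(t)v_r\|_\infty$ is $(C_0,\tau_0)$-good on $\tilde J$ and has supremum at least $\rho$ on $J$. Then, for $0<\xi\le\rho$,

$$|\{t\in J:\sigma_1(\Phi(t)\mathbb Z^m)<\xi\}|\le C_1(\xi/\rho)^{\tau_0}|J|,$$

where $C_1$ depends only on $m$ and $C_0$.

We also use [11, Lemma 3.1 and Proposition 3.4]. Given finitely many real-analytic functions, each point has a neighbourhood on which all their linear combinations, and all finite maxima of absolute values of these, are good with common constants.

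*Proof of Theorem 2.* Implied constants depend only on the carriers, $m$ and $I$. Choose $\Omega_0$ so that (H) holds on $I$ with $s\gtrsim1$ and $\epsilon\le1$. We freeze $\epsilon$ at the value $\Omega\max I$ in (8). This changes each $d_j$ by a bounded factor and makes it independent of $T_d$. Note that $d_0\ge\dots\ge d_{m-1}\ge\eta$.

**Reduction to Derivatives at the Carriers.** For $j=iK_0+k$ with $0\le k<K_0$, put

$$\ell_j(Q)=Q^{(i)}(u_k)/i!.$$

By Hermite interpolation, $\ell_0,\dots,\ell_{m-1}$ are coordinates on $\mathcal P_m$. Their matrix $H(T_d)$ in the monomial basis is analytic in $T_d$ and invertible on $I$. We claim that

$$\|Q\|_{A,\eta}\asymp\max_{j<m}d_j|\ell_j(Q)|. \tag{9}$$

The $k$-th band maps onto an interval of length $\asymp\epsilon$ containing $u_k$. Taylor's formula and Markov's inequality therefore give

$$\|Q\|_E\asymp\max_{j\ge0}\epsilon^{\lfloor j/K_0\rfloor}|\ell_j(Q)|.$$

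Each $\ell_j$ with $j\ge m$ is a bounded combination of the first $m$ functionals, and its weight is no larger than theirs. So the maximum may be restricted to $j<m$. Finally, $\|Q\|_{[-2,2]}\asymp\max_{j<m}|\ell_j(Q)|$. This proves (9).

Let $D=\operatorname{diag}(d_j/V)$ and $\Gamma=DH(T_d)\mathbb Z^m$. Then $\mu_m\asymp V\sigma_m(\Gamma)$, and $\Gamma$ has covolume $\asymp1$. Minkowski's second theorem gives

$$V\ \lesssim\ \mu_m\ \lesssim\ V\sigma_1(\Gamma)^{1-m}. \tag{10}$$

The left inequality and Theorem 1(b) prove (a).

**Non-Degeneracy for Every Carrier Set.** Let $Q_1,\dots,Q_r\in\mathcal P_m$ be linearly independent over $\mathbb R$. We show that the entire function

$$\Delta(T_d)=\det[\ell_j(Q_a)]_{0\le j<r,\ 1\le a\le r}$$

is not identically zero.

After a change of basis in their span, we may assume that $Q_a(u)=(2-u)^{n_a}(1+O(2-u))$ with $n_1<\dots<n_r$. Put $z_k=\omega_k^2$. As $T_d\to0$, we have $2-u_k=z_kT_d^2(1+O(T_d^2))$. Thus, for $j=iK_0+k$,

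$$\ell_j(Q_a)=(-1)^i\,T_d^{2(n_a-i)}\left[\binom{n_a}{i}z_k^{\,n_a-i}+O(T_d^2)\right].$$

After removing the powers of $T_d$ from the rows and columns, the determinant tends to $\pm\det\big[\binom{n_a}{i}z_k^{n_a-i}\big]$.

Suppose this limit is zero. Then some nonzero polynomial $\sum_ac_az^{n_a}$ has at least $r$ zeros, counted with multiplicity, at the distinct positive points $z_k$. But it has at most $r$ terms, so Descartes' rule of signs allows at most $r-1$ positive zeros. Hence $\Delta\not\equiv0$.

**Measure Estimate.** We apply non-divergence to $\Phi=DH$. The coordinates of $\Phi v_1\wedge\dots\wedge\Phi v_r$ are linear combinations of the minors of $H$. We can therefore cover $I$ by finitely many intervals $J$ such that, on each $\tilde J$, the matrix $H$ is invertible and the goodness hypothesis holds with constants independent of $D$.

Identify $v_a$ with an integer polynomial $Q_a$. The coordinate of the wedge product indexed by $\{0,\dots,r-1\}$ equals

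$$\frac{d_0\cdots d_{r-1}}{V^r}\,\Delta(T_d).$$

The first factor is at least $1$, because the $d_j$ are non-increasing. By the previous step, $\sup_J|\Delta|$ is a positive continuous function on the compact set of decomposable unit $r$-vectors. A nonzero integer $r$-vector has norm at least $1$. So the second hypothesis holds with some $\rho>0$ independent of $D$.

It follows that $\sigma_1(\Gamma)\ge\xi$ outside a set of measure $\lesssim\xi^{\tau_0}$, for some $\tau_0>0$ and all small $\xi$. For small $\delta$, take $\xi$ to be a suitable constant multiple of $\delta^{1/m}$. Then (10) gives $\mu_m\le V/\delta$, with $\tau=\tau_0/m$. For the remaining $\delta$, the claim holds after enlarging $C$. Theorem 1(a) completes the proof of (b). ∎

**Corollary 1.** *Fix any carriers and any $L\ge2$, and let*

$$\kappa=\frac1m\sum_{j=0}^{m-1}\left\lfloor\frac j{K_0}\right\rfloor,\qquad m=\lfloor L/2\rfloor .$$

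*For almost every $T_d>0$, there is a constant $C$ such that, for all sufficiently small $\Omega$,*

$$\epsilon^{-\kappa}\big(\log(1/\epsilon)\big)^{-C}\ \le\ A_L^*/\lambda\ \le\ C\epsilon^{-\kappa}. \tag{11}$$

*The upper bound holds for every non-aliasing delay.*

*Proof.* For $(A,\eta)=(1,0)$, we have $V=\epsilon^\kappa$. The upper bound follows from (7) and (10). For the lower bound, apply Theorem 2(b) with $\Omega=2^{-n}$ and $\delta=n^{-2/\tau}$, and use the Borel–Cantelli lemma. Since $\nu_m$ is non-decreasing in $\Omega$, the bound extends to the intermediate bandwidths. Countably many intervals $I$ cover the non-aliasing delays. ∎

In particular,

$$\kappa=0\ \text{ if }L\le K+1,\qquad \kappa=\frac2{K+2}\ \text{ if }L=K+2,\qquad \kappa=\frac{\gamma-1}2\ \text{ if }L=\gamma K,\ \gamma\in\mathbb N.$$

**Aggregate Sampling Rate.** Take $T=PT_d$ with $P=\lfloor\pi/\epsilon\rfloor$. As $\Omega\to0$, the aggregate rate is asymptotic to $L/K$ times the Landau rate.

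Once all bursts are unfolded and $L\ge K$, ordinary multi-coset reconstruction [2] recovers $g$ from exact samples. Indeed, at almost every frequency, Poisson summation gives a Vandermonde system with at most one unknown per band. Up to a common rotation, its nodes lie within $\epsilon$ of the distinct points $e^{\pm\jmath\omega_kT_d}$. Its condition number therefore stays bounded as $\Omega\to0$.

So, for almost every fixed delay, $K+2$ channels recover amplitudes up to $P^{2/(K+2)-o(1)}\lambda$. The guarantee (1) stays bounded in the same limit.

**Design Rule for the Bit Depth.** Let $\eta=2^{-B}\lambda$, $R=\log_2(A/\eta)>0$ and $b=\log_2(1/\epsilon)>0$. Then $V/\lambda=2^{B^*-B}$, where

$$B^*=\frac1m\sum_{j<m}\big(R-b\lfloor j/K_0\rfloor\big)_+. \tag{12}$$

By Theorem 2, worst-case unfolding is impossible at every delay in $I$ if $B\le B^*-O(1)$. It succeeds if $B\ge B^*+t$, outside a set of delays of measure $O(2^{-\tau t})$.

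If $L$ is even and $\gamma=L/K\ge\lceil R/b\rceil$, then (12) becomes

$$\gamma B^*=\sum_{i\ge0}(R-ib)_+ .$$

The right side does not depend on $L$. A boundary of the form $B\gamma=\text{constant}$ was observed numerically in [4, Section 4.1.2]. Our additive constants depend on $L$ and are not explicit, so we do not derive the value reported there.

**Neighbouring Bursts.** Bounded memory does not escape the converse.

**Proposition 1.** *Fix $N\in\mathbb N$ and $a>0$, and suppose that $a\le\Omega T\le\pi$. In Theorem 2(a), the ghost can be chosen to vanish on the $N$ preceding and the $N$ following bursts. The constants $C$ and $\Omega_0$ then also depend on $N$ and $a$.*

*Proof.* We construct a real window $W$ with spectrum in $[-\Omega/2,\Omega/2]$ and $\|W\|_\infty\le C_2$. It will equal $1$ on the central burst and $0$ on the other $2N$ bursts.

In the variable $t'=\Omega t$, the sampling points are $n\Omega T+l\epsilon$. Let $M=(2N+1)L$, and consider the real trigonometric polynomials of degree at most $M$ in $t'/(2M)$. Map each of them to its divided differences of orders $0,\dots,L-1$ on each burst.

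This linear map depends continuously on $(\Omega T,\epsilon)$, including at $\epsilon=0$. At $\epsilon=0$ it is onto, by Hermite interpolation at the points $n\Omega T$, which are distinct modulo the period $4\pi M$. By compactness, it has a uniformly bounded right inverse for $\Omega T\in[a,\pi]$ and small $\epsilon$. Prescribe $(1,0,\dots,0)$ on the central burst and zero on the others. This gives $W$.

Replacing $(A,\Omega)$ by $(A/C_2,\Omega/2)$ changes $V$ by a bounded factor. Theorem 2(a) supplies a ghost $g_0$ for these parameters, and $Wg_0$ has the required properties. ∎

Decoders that use the whole record, including the final stage of the method in [4], are not subject to Proposition 1.

## 4 Dynamic Range of Long Bursts

We now fix $\Omega$ and $T_d$, and let the number of consecutive samples grow. No delay satisfying (H) is excluded.

The set $E$ is a finite union of nondegenerate closed intervals in $(-2,2)$. Let $G$ be the Green function of $\mathbb C\setminus E$ with pole at infinity, extended by zero on $E$. For an algebraic number $\alpha$ with primitive minimal polynomial $a\prod_{r=1}^d(u-\alpha_r)\in\mathbb Z[u]$, define

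$$h_E(\alpha)=\frac1d\Big(\log|a|+\sum_{r=1}^dG(\alpha_r)\Big),\qquad \chi=\inf_\alpha h_E(\alpha). \tag{13}$$

This is the Weil height with the unit disc replaced by $E$.

**Theorem 3.** *Assume (H). For exact samples,*

$$\lim_{L\to\infty}\frac1L\log\frac{A_L^*}\lambda=\frac\chi2 .$$

*For every $L\ge2$, we also have $A_L^*\le2m^{5/2}s^{-1}e^{(m-1)\chi}\lambda$. The rate $\chi$ is zero if and only if, for some $q\ge1$, the set $E$ contains $2\cos(2\pi p/q)$ for every $p$ coprime to $q$.*

*Proof.* Write the logarithmic capacity of $E$ as $e^{-2c_0}$. Since $[-2,2]$ has capacity $1$ and $E$ lies in a shorter interval, $c_0>0$. We use four classical facts; see [17] for the first three and [18] for the last.

- **(P1)** If $\deg Q\le n$, then $|Q(z)|\le\|Q\|_Ee^{nG(z)}$. For fixed $z$, complex polynomials attain this bound up to a factor $e^{o(n)}$.
- **(P2)** The least norm on $E$ of a monic polynomial of degree $n$ is $e^{-2c_0n+o(n)}$.
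- **(P3)** The mean of $\log|u-z|$ against the equilibrium measure of $E$ is $G(z)-2c_0$.
- **(P4)** (Hilbert, Fekete.) There are nonzero integer polynomials $F$ of degree at most $n$ with $\|F\|_E\le e^{-c_0n+o(n)}$.

Put $n=m-1$. By (7), the first two assertions follow from

$$e^{-n\chi}\le\nu_m\le e^{-n\chi+o(n)}. \tag{14}$$

**Algebraic Obstructions.** Let $Q$ be an integer polynomial of degree at most $n$ with $Q(\alpha)\ne0$. Its resultant with the minimal polynomial of $\alpha$ is a nonzero integer, so $|a|^n\prod_r|Q(\alpha_r)|\ge1$. By (P1),

$$\|Q\|_E\ge e^{-nh_E(\alpha)}. \tag{15}$$

The members of a basis of $\mathcal P_m$ cannot all vanish at $\alpha$. This gives the left inequality in (14).

**One Small Polynomial.** Let $F$ be a nonzero integer polynomial of degree $d\le n$. Factoring $F$ and applying (P3) gives

$$\log\|F\|_E\ge d(\chi-2c_0)\ge-n(2c_0-\chi)_+ .$$

Comparison with (P4) shows that $\chi\le c_0$.

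Fix $c<\chi$. By (P4), there are a primitive integer polynomial $F$ and an integer $n_0\ge\max(1,\deg F)$ with $\|F\|_E\le e^{-cn_0}$.

Write $\|\cdot\|^*$ for the norm dual to $\|\cdot\|_E$. We claim that every nonzero functional $\Lambda$ on $\mathcal P_{n+1}$ that is integer on integer polynomials satisfies

$$\|\Lambda\|^*\gtrsim e^{cn}, \tag{16}$$

with a constant independent of $n$ and $\Lambda$. By the transference bound (6), this gives $\nu_m\lesssim m^{3/2}e^{-cn}$. Letting $c\uparrow\chi$ then proves (14).

**Reduction to One Factor.** List the irreducible factors of $F$, with multiplicity, as pairs $(F_i,d_i)$ with $d_i=\deg F_i$. Append $n_0-\deg F$ copies of the pair $(1,1)$, and repeat the whole list periodically. Put

$$\Pi_i=F_1\cdots F_i,\qquad n_i=n-d_1-\dots-d_i,\qquad \Lambda_i(Q)=\Lambda(\Pi_iQ)\quad(\deg Q\le n_i),$$

with $\Pi_0=1$ and $\Lambda_0=\Lambda$. Here $n_i$ is used only for the current index $i$, and equals $n$ when $i=0$. Each full period contributes a factor $\pm F$, so $\|\Pi_i\|_E\lesssim e^{-c(n-n_i)}$.

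Take the largest $i$ for which $n_i\ge0$ and $\Lambda_i\ne0$, and call this degree $n'$. Since $\|\Lambda_i\|^*\le\|\Pi_i\|_E\|\Lambda\|^*$, it suffices to prove that $\|\Lambda_i\|^*\gtrsim e^{cn'}$.

Testing on monomials gives $\|\Lambda_i\|^*\ge2^{-n'}$, so we may assume that $n'$ is large. By maximality, $\Lambda_i(F_{i+1}Q)=0$ whenever $\deg Q\le n'-d_{i+1}$.

If $F_{i+1}=1$, then $\Lambda_i$ is a nonzero integer multiple of the coefficient of $u^{n'}$. By (P2), $\|\Lambda_i\|^*\ge e^{2c_0n'-o(n')}$, which suffices.

**The Irreducible Case.** Otherwise $F_{i+1}=a\prod_{r=1}^d(u-\alpha_r)$ is the minimal polynomial of one of finitely many numbers $\alpha$. On rational polynomials, $\Lambda_i$ factors through $\mathbb Q(\alpha)$. So there is a nonzero $\zeta\in\mathbb Q(\alpha)$, with conjugates $\zeta_r$, such that

$$\Lambda_i(Q)=\operatorname{Tr}\big(\zeta Q(\alpha)\big)=\sum_r\zeta_rQ(\alpha_r).$$

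For $0\le j\le n'-d+1$, the number $\zeta\alpha^j$ has integer trace against each of $1,\alpha,\dots,\alpha^{d-1}$. It therefore lies in a fixed lattice in $\mathbb Q(\alpha)$. Hence there is a positive integer $a_0$, depending only on $\alpha$, such that the fractional ideal $a_0\zeta\,(1,\alpha)^{n'-d+1}$ is integral.

By Gauss's lemma, the ideal $(1,\alpha)$ has norm $1/|a|$. Taking norms gives $\prod_r|\zeta_r|\gtrsim|a|^{n'}$. By (13), some $r$ satisfies

$$|\zeta_r|\,e^{n'G(\alpha_r)}\gtrsim e^{n'h_E(\alpha)}\ge e^{n'\chi}.$$

Test $\Lambda_i$ on $Y(u)\prod_{r'\ne r}(u-\alpha_{r'})$, where $Y$ has degree at most $n'-d+1$ and nearly attains (P1) at $\alpha_r$. Passing to the real or imaginary part costs at most a factor $2$. We obtain $\|\Lambda_i\|^*\ge e^{n'\chi-o(n')}$, which proves (16).

**Vanishing of the Rate.** The function $G$ is positive off $E$. So $h_E(\alpha)=0$ exactly when $\alpha$ is an algebraic integer with all its conjugates in $E$. By Kronecker's theorem, these conjugates form one of the sets in the statement.

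Suppose that $E$ contains no such set. Choose a nonzero integer polynomial $F$ with $\|F\|_E<1$, using (P4). By (15), $h_E$ is bounded away from zero off the roots of $F$. It is positive at each of these finitely many roots. Hence $\chi>0$. ∎

**Remark.** The condition $\beta<1$ of [4] forces $\chi>0$. Indeed, it gives $E\subset(1,2)$. If an algebraic integer $\alpha$ had all its conjugates there, the norm of $2-\alpha$ would be an integer strictly between $0$ and $1$.

## 5 Examples

All three examples concern exact samples.

**An Exactly Solvable Band.** Let $K=2$ and $E=[8/5,\,13/8]$, realized by the band $\omega T_d\in[\arccos\frac{13}{16},\arccos\frac45]$. Then $\beta\approx0.6435$ and $P\approx300$.

On $E$ we have $|5u-8|\le1/8$ and $|8u-13|\le1/5$. The polynomials

$$(5u-8)^i(8u-13)^{m-1-i},\qquad 0\le i<m,$$

are independent and have norm at most $5^{1-m}$. Since $h_E(8/5)=\log5$, inequality (15) shows that $\nu_m=5^{1-m}$ exactly. The optimal filters are thus cascades of the taps $[5,-8,5]$ and $[8,-13,8]$.

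The growth factor per channel is $\sqrt5\approx2.24$, against $1/\beta\approx1.55$ in (1). For $L=24$, inequality (7) guarantees $A_L^*>5\cdot10^5\lambda$. Even with $h=23$, the bound (1) is below $3\cdot10^4\lambda$.

**A Delay with No Logarithmic Loss.** Let $K=2$ and $\omega_0T_d=\pi/5$, so that $u_0$ is the golden ratio. Choose consecutive continued-fraction convergents $p/q$ and $p'/q'$ of $u_0$ with $q,q'\asymp\epsilon^{-1/2}$.

Both $qu-p$ and $q'u-p'$ are $O(\epsilon^{1/2})$ on $E$. Their products of degree $m-1$ give $\nu_m\lesssim\epsilon^{(m-1)/2}$. With the upper bound in (11), this yields $A_L^*\asymp\epsilon^{-(m-1)/2}\lambda$ for fixed $L$ and all small $\Omega$.

**Resonant Delays.** Suppose that $2\cos\omega_kT_d=p/q\in(-2,2)$ in lowest terms, for one carrier $\omega_k$. Then $\chi\le\log q$ for every bandwidth. By Theorem 3, $A_L^*$ stays bounded as $\Omega\to0$ at any such non-aliasing delay.

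These delays are dense. When $L\ge K+2$, the words "almost every" in Corollary 1 therefore cannot be replaced by "every non-aliasing".

## 6 Conclusions

For known, separated bands satisfying (H), unfolding one burst is equivalent, up to explicit factors, to finding a full set of small integer polynomials on the aliased spectrum. Finite differences are one family of integer filters. Filters adapted to the carriers make the dynamic range grow as the bands narrow, for almost every delay and from $K+2$ channels onward. For long bursts of exact samples, the growth rate is an infimum of heights.

Several questions remain. The constants in Theorem 2 are not explicit, and we have not tested the method on hardware. We have not treated unknown carriers or non-ideal folds. It would also be useful to know how fast the memory of a decoder must grow before it improves on the exponent $\kappa$.
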